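# Greedy Lossy Lempel–Ziv with Blind Exploration: A Separation between LZ77 and LZ78

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest lossy version of LZ77 copies the longest approximate match from the past reconstruction. It estimates nothing, and its fixed-database counterpart is known to be suboptimal. We prove that an arbitrarily small amount of blind exploration makes it asymptotically optimal. It suffices to send, after each phrase, a geometric number of symbols through a fixed channel that can produce every reconstruction letter. The result assumes finite alphabets, a distortion constraint on every symbol (which may be a vector), a positive optimal rate, and a dictionary that is refreshed in epochs. The source must satisfy a mixing condition, which covers memoryless sources and Markov sources of any order with positive transitions. We also prove that if copies must begin where an earlier phrase began, as in LZ78, then for a suitable memoryless source and channel the same algorithm exceeds the optimal rate by an arbitrarily large factor.

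## I. Introduction

### A. Exploration-versus-Exploitation in String Matching

A backward-adaptive compressor learns its codebook from what the decoder has already reconstructed. In lossless compression this output is a sample of the source, and so it is a good codebook as it stands [2], [3]. In lossy compression a good codebook follows a different distribution, which has to be discovered.

Zamir and Rose [4], [5] proposed that the act of matching drives this discovery, and called the mechanism *natural type selection* (NTS). They later argued that exploration is needed for it [6]. Weinberger and Zamir [1] formulated the resulting trade-off as an online learning problem, and asked for methods that learn from the reconstructions and remain reliable at short block lengths.

In the schemes analyzed in [1] and [5], a learner computes a new distribution and a new random codebook is drawn from it. We return to the question that motivated NTS: what happens if there is no learner? Suppose that the codebook is the past reconstruction itself, that the encoder always takes the longest match, and that exploration follows a fixed rule which never adapts. Does the rate converge to the optimum?

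### B. The Framework

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets, $\rho$ a distortion measure and $d$ a distortion level. As in [1], every source symbol must be reconstructed within distortion $d$, and a symbol may be a vector. For strings of equal length, we say that $y$ *matches* $x$, and write $y\sim x$, if $\rho(x_i,y_i)\le d$ for all $i$.

The source $X_1,X_2,\ldots$ has an unknown law $P$. We assume:

* **(A1)** $P$ is stationary, every letter has positive probability, and for some $c\ge1$ and all strings $u,v$,
$$c^{-1}P(u)P(v)\le P(uv)\le c\,P(u)P(v).$$
* **(A2)** Every source letter has a match, and no reconstruction letter matches all source letters.

Condition (A1) holds for independent and identically distributed (IID) sources, for Markov sources of any order with positive transition probabilities, and for hidden Markov sources with a positive transition matrix. The second part of (A2) excludes the case of zero rate.

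For a measure $Q$ on $\mathcal Y^k$, let $p(x,Q):=Q\{y\colon y\sim x\}$, and define
$$R_k:=\min_{Q}\mathbb E\left[\log\frac1{p(X^k,Q)}\right],\qquad R^*:=\lim_{k\to\infty}\frac{R_k}k=\inf_k\frac{R_k}k,\tag{1}$$
where the minimum is over probability distributions. The limit exists by subadditivity. Logarithms are natural and code lengths are in nats. No prefix code that matches every symbol has an asymptotic rate below $R^*$ (see the proof of Theorem 1). For IID sources, $R^*=R_1$.

### C. Contributions

Our main result (Theorem 1) is that greedy LZ77 with blind exploration attains $R^*$ almost surely, under (A1)–(A2) and with a dictionary refreshed in epochs. This holds for any positive exploration probability and any exploration channel that reaches all of $\mathcal Y$. The algorithm computes no type, cost estimate or model, and it uses no shared randomness. It works at every block length, including one.

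The proof rests on *recombination*. A substring that straddles two phrases joins the end of one to the beginning of the other, and this lets a rare good fragment be tested in many surroundings. Our second result (Theorem 7) shows that this feature matters. When copies must begin at the beginning of a phrase, the same algorithm can remain arbitrarily far from $R^*$.

## II. Natural Type Selection and Lossy Lempel–Ziv

We group earlier schemes according to where their codebook comes from.

*Fixed databases.* Steinberg and Gutman [8] and Łuczak and Szpankowski [9] studied approximate matching against a database that does not adapt. Yang and Kieffer [10] showed that the resulting rate exceeds the rate-distortion function, except in special cases; see also [11]. Kontoyiannis [12] restored optimality for memoryless sources by using many databases, drawn from a grid of distributions.

*Regenerated codebooks.* NTS [5] draws each codebook from the type of the last matching codeword. As the block length grows, this simulates the Arimoto–Blahut algorithm. A version for Markov sources appears in [7]. The bandit algorithms of [1] work at any block length and select the distribution from the observed costs. Gold-washing [15] refines a fixed-length codebook by testing new random codewords. The universal codes of [17], [18] search exponentially many candidates per block, guided by their Lempel–Ziv code length.

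*Dictionaries grown from the output.* Morita and Kobayashi [13] proposed a lossy tree-based algorithm, which is known to be suboptimal (see the review in [14]). Santhanam and Modha [14] choose among matches using an information functional, and analyze an idealized version for binary memoryless sources. Sadeh [16] combines fixed-length matching with a block coder, and obtains optimality under the assumption that the output process is stationary.

None of these results establishes optimality of the longest-match rule on its own output. Among our tools, the use of optimality conditions for a pointwise converse in Lemma 3 follows Kieffer [19]. The idea that selection and crossover assemble good fragments is familiar from genetic algorithms [21].

## III. Greedy Lossy Lempel–Ziv Algorithms

### A. Copying from Any Position

Fix a number $q\in(0,1)$, a map $f\colon\mathcal X\to\mathcal Y$ with $f(x)\sim x$, and a channel $\kappa(y\mid x)$ supported on matching pairs. We assume:

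* **(A3)** Every $y\in\mathcal Y$ has $\kappa(y\mid x)>0$ for some $x$.

For example, $\kappa(\cdot\mid x)$ may be uniform over the matches of $x$, after letters that match nothing are deleted. If $\mathcal Y=\mathcal X$ and $x\sim x$ for all $x$, then $f$ and $\kappa$ may both be the identity.

*Operation of the algorithm.* The source is parsed into phrases, which are grouped into epochs $g=0,1,\ldots$. Epoch $g$ has $M_g\ge1$ phrases and is preceded by $N_g$ phrases. The schedule is deterministic and satisfies
$$N_g^{1-o(1)}\le M_g\le N_g+1.\tag{2}$$
Doubling is allowed. So is $M_g\approx N_g/\log N_g$, for which the dictionary misses only a vanishing fraction of the past phrases.

The dictionary $\mathcal D_g$ is the reconstruction produced before epoch $g$, regarded as a single string. Each phrase is formed in three steps.

1. **Copy.** Find the longest substring of $\mathcal D_g$ that matches a prefix of the unread source. Send its position and its length $T$. Ties are broken by any fixed function of $\mathcal D_g$ and the first $T+1$ unread symbols.
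2. **Next symbol.** Reconstruct the next symbol $x$ as $f(x)$, and send this letter.
3. **Explore.** Draw $r\ge0$ independently, with $\Pr[r\ge i]=q^i$. Pass the next $r$ symbols through $\kappa$ and send the outputs. We call these letters the *run*.

Steps 1 and 2 are those of LZ77. With a prefix-free encoding, a phrase costs $\log(|\mathcal D_g|+1)+2\log(T+1)+O(r+1)$. Let $\mathsf{len}_t$ be the total cost of the phrases needed to cover $X^t$.

**Theorem 1.** *Assume (A1)–(A3) and (2). For every $q\in(0,1)$, the algorithm reconstructs every symbol within distortion $d$, and*
$$\lim_{t\to\infty}\frac{\mathsf{len}_t}t=R^*\quad\text{almost surely}.$$

For example, let the source be IID and uniform over $\{1,2,3,4\}$, with $y\sim x$ if $|x-y|\le1$. Let $f$ and $\kappa$ be the identity, so that all new letters are verbatim source letters. A random codebook drawn from the source distribution needs about $0.708$ bits per symbol. The algorithm converges to $0.5$ bits, the rate of the optimal distribution, which is uniform over $\{2,3\}$.

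**Corollary 2.** *Let a source satisfying (A1) have rate-distortion function $R(d)>0$ at some $d>0$, under a nonnegative single-letter distortion measure for which every letter has a zero-distortion reconstruction. Run the algorithm, under (A3) and (2), on blocks of $\ell$ letters with the average distortion as $\rho$. Then its rate per letter converges almost surely, and the limit tends to $R(d)$ as $\ell\to\infty$.*

*Proof.* The blocks satisfy (A1) and (A2), so the limit is $R^*/\ell$. The channel that conditions $Q$ on matching its input has mutual information at most $\mathbb E[-\log p(X^k,Q)]$, and hence $R^*/\ell\ge R(d)$.

For stationary ergodic finite-alphabet sources, there are prefix codes that meet the distortion constraint on every block and whose expected rate tends to $R(d)$ [19], [20]. By Kraft's inequality, $R^*/\ell\le R_1/\ell\le R(d)+o(1)$. ∎

### B. Selection and Recombination

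The runs do produce good words, but those words are rare and too short to be selected. However, a word at one end of a phrase is adjacent to another phrase, and together they may form a longest match. When that match is copied, the word moves to the opposite end of a new phrase. We show that such moves cost a good word almost nothing, and that they multiply its frequency whenever the dictionary is inefficient.

We use the constants
$$\beta:=1-\frac{\min_aP(a)}c,\quad \kappa_0:=\frac1c\min_y\sum_aP(a)\kappa(y\mid a),\quad C:=\log\frac1{q\kappa_0},\quad A:=\frac3{\log(1/\beta)}.$$
Given the symbols before it, or given those after it, a source symbol is matched by any fixed letter with probability at most $\beta$. Also, $r$ outputs of $\kappa$ spell any fixed word with probability at least $\kappa_0^r$, given the past. In particular, $0<\log(1/\beta)\le R^*\le\log|\mathcal Y|<C$.

**Lemma 3.** *Let $\epsilon>0$.*

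*(i) There is $\gamma>0$ such that for all large $j$ and every sub-probability measure $Q$ on $\mathcal Y^j$,*
$$P\big[p(X^j,Q)\ge e^{-j(R^*-\epsilon)}\big]\le e^{-\gamma j}.$$

*(ii) There are distributions $Q_j$ on $\mathcal Y^j$ with $P\big[p(X^j,Q_j)\ge e^{-j(R^*+\epsilon)}\big]\to1$.*

The proof is in Appendix A.

*Conventions.* Let $n$ be a large integer, and let $g_0$ be the first epoch with $N_g\ge e^n$. We examine the epochs $g_0\le g\le g_0+\sqrt n$. Put
$$s:=\lceil n^{0.8}\rceil,\qquad\theta:=e^{-n^{0.1}},$$
and call a quantity *negligible* if it is $O(\sqrt\theta)$.

For a fixed dictionary $\mathcal D_g$, let $T_g$ be the match length of a fresh source sequence with law $P$. It is pointwise nondecreasing in $g$. We write $P[\cdot]$, and say *measure*, for events concerning this fresh sequence. We reserve *probability* for the execution of the algorithm.

A union bound gives $P[T_g\ge t]\le|\mathcal D_g|\beta^t$. By induction over the phrases, no phrase up to the last examined epoch is longer than $n^2$, except with probability $e^{-\Omega(n^2)}$. We discard the exceptional event. Then
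$$|\mathcal D_g|\le e^{n+2\sqrt n},\qquad P[T_g>An]\le e^{-n}.\tag{3}$$

Finally, choose $\Delta=\Delta(n)$ with $n^{0.9}\le\Delta=o(n)$ such that $\lfloor M_g/2\rfloor\ge e^{n-\Delta/4}$ in the examined epochs, and such that
$$P\big[p(X^j,Q)\ge e^{-jR^*+\Delta}\big]\le e^{-\sqrt n}\tag{4}$$
for all $j\le An$ and all sub-probability measures $Q$. This is possible by (2) and by Lemma 3(i), applied with $\epsilon\to0$ slowly. The event in (4) is empty when $jR^*<\Delta$.

*Strains and carriers.* Let $\mathrm{pre}_g(w)$ be the measure of the source sequences for which the word copied in Step 1 begins with $w$. Define $\mathrm{suf}_g(w)$ likewise for copied words that end with $w$. On words of a given length, both are sub-probability measures.

A *strain* of length $j$ is a sub-probability measure $Q$ on $\mathcal Y^j$. It is *present at the front with rarity $\phi$* if $e^{-\phi}Q\le\mathrm{pre}_g$.

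A *front carrier* of length $i$ and cost $J$ is a measure $\pi$ on matching pairs $(x,u)\in\mathcal X^i\times\mathcal Y^i$ such that
$$\sum_u\pi(x,u)\le P(x),\qquad\sum_x\pi(x,u)\le\mathrm{pre}_g(u),\qquad\pi(x,u)\le e^JP(x)\,\mathrm{pre}_g(u).$$
Its total mass is denoted $|\pi|$. Replacing $\mathrm{pre}_g$ by $\mathrm{suf}_g$ defines presence at the *back* and *back* carriers.

A copied word conveys about $n$ nats. Thus, if one of its parts is expensive, the other part is a cheap carrier.

**Lemma 4.** *Let $E$ be an event with $P[E]\ge e^{-\sqrt n}$ on which $T_g=t$. Split $X^t$ at a fixed position into $(X',X'')$. If $p(X',\mathrm{pre}_g)\le e^{-H}$ on $E$, then there is a back carrier of length $|X''|$, cost $n-H+\Delta$ and mass at least $P[E]/2$. If instead $p(X'',\mathrm{suf}_g)\le e^{-H}$ on $E$, then there is a front carrier of length $|X'|$ with the same cost and mass.*

The proof is in Appendix B. The next proposition describes one epoch of selection.

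**Proposition 5.** *Condition on the past at the start of epoch $g$. Let $Q$ be a strain of length $j$, present at one end with rarity $\phi$. Let $\pi$ be a carrier at the other end, of length $i$, cost $J$ and mass at least $e^{-\sqrt n}$. Let $I\ge0$ and the integer $r\ge s$ satisfy*
$$t:=j+1+r+i\le n^2,\qquad\phi+I+Cr\le n-\Delta.\tag{5}$$
*For $x\in\mathcal X^j$, let $S(x)$ be the measure of the strings $\xi\in\mathcal X^{t-j}$ such that $x\xi$ (for a front carrier) or $\xi x$ (for a back carrier) has a match in $\mathcal D_{g+1}$.*

*Then, except with negligible probability, there is a strain $Q'$ of length $j$ such that:*

*(a) It is present in epoch $g+1$ at the carrier's end, with rarity $\phi+I+J+Cr-n+\Delta$.*

*(b) Outside a set of negligible measure, every $x$ with $p(x,Q)\ge e^{-I}$ and $S(x)\le\theta|\pi|$ has $p(x,Q')\ge e^{-I-\Delta}$.*

*The conclusion also holds, with a back carrier and $\phi=Cm$, for a strain of the form $Q(vw)=Q_1(v)\,\mathrm{pre}_g(w)$, where $Q_1$ is any distribution on $\mathcal Y^m$.*

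*Proof outline.* Consecutive phrases join a word of the strain to a word of the carrier, with a run of length $r$ between them. A source string matched by this compound word seldom has another match. Distant competitors are nearly independent of the compound word and are controlled by $S(x)$. Nearby competitors fail on the run. The full proof is in Appendix C. ∎

We say that epochs $g,\ldots,g+G$ form a *plateau* at $(L,\vartheta)$, where $\vartheta\ge e^{-n^{0.4}}$, if
$$P[T_g\ge L]\ge\vartheta\qquad\text{and}\qquad P[T_{g+G}\ge L+s]\le\theta^6\vartheta.\tag{6}$$
The first condition supplies carriers, and the second limits the competition. The first condition also implies
$$L\le An,\qquad LR^*\le n+2\Delta,\tag{7}$$
by (3), and by (4) applied to the uniform distribution on the length-$L$ substrings of $\mathcal D_g$.

The measure of the strings that are poorly covered by the beginnings of copied words is
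$$u_h(j,\eta):=P\big[p(X^j,\mathrm{pre}_h)<e^{-jR^*-\eta n}\big].$$
On a plateau, efficient beginnings grow longer.

**Proposition 6.** *Fix $\epsilon\in(0,1/2)$, and put $\mu:=\epsilon R^*/(C+3)$ and $m:=\lfloor\mu n\rfloor$. For every $\eta\in(0,\mu]$ and $\delta>0$, there are $\eta'\in(0,\eta]$ and an integer $K$, independent of $n$, with the following property. Fix $g,G,L,\vartheta$, an epoch $h$ with $g\le h\le g+G-2K-1$, and a length $j$ with $m\le j\le L-\epsilon n$. Then, except with negligible probability, (6) implies*
$$\min_{1\le k\le K}u_{h+2k}(j,\eta)\le u_h(j-m,\eta')+\delta.$$

The proof is in Appendix D.

*Proof of Theorem 1.* The distortion constraint holds by construction.

*Lower bound.* The bit strings that just cover $t$ symbols form a prefix-free set. Let $Q(y)$ be the sum of $e^{-\text{cost}}$ over those whose output begins with $y\in\mathcal Y^t$. This is a sub-probability measure, and $p(X^t,Q)\ge e^{-\mathsf{len}_t}$. Lemma 3(i) and the Borel–Cantelli lemma give $\liminf\mathsf{len}_t/t\ge R^*$. The same argument applies to any prefix code.

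*Choice of constants.* Fix $\epsilon,\mu,m$ as in Proposition 6, and note that $\mu<\epsilon$. Let $i_0:=\lceil2A/\mu\rceil$, $\delta:=\epsilon/i_0$ and $\eta_{i_0}:=\mu$. For $i=i_0,\ldots,1$, let $(\eta_{i-1},K_i)$ be the constants that Proposition 6 provides for $(\eta_i,\delta)$. Put $G:=1+\sum_i(2K_i+1)$, which does not depend on $n$.

*A plateau exists.* Consider the inequalities $P[T_{g_0+kG}\ge ks]\ge\theta^{6k}$ for $k=0,1,\ldots$. The inequality holds for $k=0$, and by (3) it fails at the first $k$ with $ks>An$. Hence, for some $k\le An^{0.2}$, there is a plateau with
$$g=g_0+kG,\qquad L=ks,\qquad\vartheta=\theta^{6k}=e^{-O(n^{0.3})}.$$

The index $k$ and the epochs used below are random. We therefore take a union bound over their $O(n^{0.2})$ possible values. The total failure probability is $O(n\sqrt\theta)$.

*Long matches are typical.* Let $j$ be the largest positive multiple of $m$ that is at most $L-\epsilon n$, or $j=0$ if there is none. Starting from $u_g(0,\eta_0)=0$, apply Proposition 6 $j/m$ times. We obtain an epoch $h<g+G$ with $u_h(j,\mu)\le\epsilon$.

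Let $b:=\lfloor(n-jR^*-2\mu n)/C\rfloor$, which is nonnegative by (7). Fix $x_0\in\mathcal X^b$, and $x\in\mathcal X^j$ with $p(x,\mathrm{pre}_h)\ge e^{-jR^*-\mu n}$. A pair of consecutive phrases in epoch $h$ matches $x_0x$ if the first run matches $x_0$ and the second copy begins with a match of $x$. By (A1), this has conditional probability
$$\Omega\big(e^{-Cb-jR^*-\mu n}\big)=\Omega\big(e^{-n+\mu n}\big).$$

There are at least $e^{n-\Delta/4}$ disjoint pairs, and only $e^{O(n)}$ strings $x_0x$. Thus, except with negligible probability, all these strings have a match in $\mathcal D_{h+1}$. Consequently,
$$P[T_{g+G}\ge j+b]\ge1-\epsilon.$$

By (6), $j+b<L+s<j+m+\epsilon n+s$. Substituting the definition of $b$ gives $jR^*\ge(1-(2C+3)\epsilon)n$ for large $n$. Therefore
$$P\left[T_{g+G}\ge\big(1-(2C+3)\epsilon\big)\frac n{R^*}\right]\ge1-\epsilon.\tag{8}$$

*The rate.* The failure probabilities are summable in $n$, so almost surely (8) holds for all large $n$. It persists in later epochs, and $N_{g+G}=e^{n+o(n)}$. By (A1), for all large $N$, the $N$th phrase has length at least $(1-O(\epsilon))\log N/R^*$ with conditional probability at least $1-c\epsilon$. By the strong law for bounded martingale differences, the first $N$ phrases eventually cover at least $(1-O(\epsilon))N\log N/R^*$ symbols.

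Almost surely, these phrases have length $O(\log^2N)$ each, and their runs have total length $O(N)$. Their cost is thus at most $N\log N+O(N\log\log N)$. Letting $\epsilon\to0$ completes the proof. ∎

### C. Copying from Phrase Beginnings

We now make a single change. The word copied in Step 1 must be a *prefix of a phrase* from an earlier epoch. The dictionary is then a tree, as in LZ78, and a pointer costs $\log(N_g+1)$.

Let the source be IID and uniform over $\mathcal X=\{0,1\}\times[K]$, with $K\ge2$, and let $\mathcal Y=\mathcal X\cup\{0,1\}$. A source letter is matched only by itself and by its first coordinate, which we call a *bit letter*. Let $f$ be the identity. Let $\kappa$ output the bit letter with probability $\tau$, and the source letter otherwise.

Here $R^*=\log2$, and by Theorem 1 the algorithm of Section III-A attains this rate for all $q,\tau\in(0,1)$. Some exploration is necessary, since with $q=0$ no bit letter ever appears and the code is lossless.

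**Theorem 7.** *In this setting, let $q,\delta\in(0,1)$ and $0<\tau<(q/(64K^3))^{1/\delta}$. If only prefixes of phrases may be copied, then almost surely*
$$\liminf_{t\to\infty}\frac{\mathsf{len}_t}t\ge\log2+(1-\delta)\log K.$$
*This holds for every tie-breaking rule and every schedule with $1\le M_g\le N_g+1$, including a refresh after every phrase.*

*Proof outline.* Once all verbatim continuations of a node are in the tree, the greedy encoder never stops there again. Each node thus has few chances to acquire a bit letter, and what is found at one node cannot move to another. The full proof is in Appendix E. ∎

## IV. Summary and Future Directions

Under the assumptions of Theorem 1, natural selection needs no learner. Greedy matching selects good fragments, phrase boundaries recombine them, and a fixed channel supplies enough variation. Theorem 7 shows that the conclusion can fail without recombination. Thus LZ77 and LZ78, which have the same asymptotic rate in lossless compression, can differ at first order in lossy compression.

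Several questions remain open. First, Theorem 1 does not cover a refresh after every phrase, because Proposition 5 needs a new word to be nearly independent of its competitors. Second, the proof uses runs of length proportional to $n$, which the geometric law supplies rarely but often enough. We do not know whether bounded runs suffice. Third, we obtain no useful convergence rate, so a comparison with the regret bounds of [1] would need a sharper analysis. Finally, it would be interesting to weaken (A1), and to constrain only the average distortion over a phrase.

## Appendix A: Proof of Lemma 3

By (A1), two cylinder events $E,E'$ that are far enough apart satisfy $P[E\cap E']\ge c^{-1}P[E]P[E']$. Approximating an invariant set and its complement by cylinders shows that every power of the shift is ergodic.

Fix $k$, let $Q^*$ attain $R_k$, and put $\zeta(x):=p(x,Q^*)$. This is positive, since every string has positive probability. Part (ii) follows from the ergodic theorem, by taking $k$ large and letting $Q_j$ be a product of copies of $Q^*$, with uniform leftover letters.

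For part (i), differentiating (1) in the direction of the point mass at $y$ gives
$$\sum_xP(x)\frac{\mathbb 1\{y\sim x\}}{\zeta(x)}\le1\qquad\text{for all }y\in\mathcal Y^k.$$
Let $h:=\lfloor j/k\rfloor$, and let $\Sigma$ be the sum of $-\log\zeta$ over the first $h$ blocks of $X^j$. By (A1), $\mathbb E[p(X^j,Q)e^\Sigma]\le c^h$. (For $c=k=1$, Jensen's inequality then gives $R^*=R_1$.) Hence, outside a set of measure $e^{-\epsilon j}$,
$$-\log p(X^j,Q)\ge\Sigma-h\log c-\epsilon j.$$

Group the blocks into batches of a fixed size. By the ergodic theorem, this size can be chosen so that the positive part of $R_k$ minus the batch average of $-\log\zeta$ has mean at most $\epsilon/(2c)$. Its conditional mean given the past is then at most $\epsilon/2$. Azuma's inequality gives $\Sigma\ge h(R_k-\epsilon)$ outside a set of exponentially small measure.

Choose $k\ge(\log c)/\epsilon$ and recall that $R_k\ge kR^*$. We obtain $-\log p(X^j,Q)\ge(j-k)R^*-3\epsilon j$. Rescaling $\epsilon$ proves (i). ∎

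## Appendix B: Proof of Lemma 4

Let $\Pi$ be the joint law of $X^t$ and the copied word, restricted to $E$. Let $\Pi_1$ and $\Pi_2$ be its marginals on the two parts, $(x',y')$ and $(x'',y'')$. Define
$$D_1:=\frac{\Pi_1(x',y')}{P(x')\,\mathrm{pre}_g(y')},\qquad D_2:=\frac{\Pi_2(x'',y'')}{P(x'')\,\mathrm{suf}_g(y'')},$$
with $0/0=0$. For every $y'$ we have $\sum_{x'}P(x')D_1\le1$, and likewise for $D_2$. Moreover, $\Pi(x,y)\le cP(x')P(x'')$, and at most $|\mathcal D_g|$ words $y$ occur. Therefore
$$\sum\Pi\,D_1D_2\le c|\mathcal D_g|.$$
Summing over the support of $\Pi$, we also have
$$\sum\frac{\Pi}{D_1\,p(x',\mathrm{pre}_g)}\le\sum_{x'}P(x')=1.$$

By Markov's inequality, outside $\Pi$-mass $2e^{-\Delta/4}\le P[E]/2$ we have both $D_1D_2\le c|\mathcal D_g|e^{\Delta/4}$ and $D_1\ge e^{H-\Delta/4}$. By (3), these imply $D_2\le e^{n-H+\Delta}$.

Restrict $\Pi_2$ to the pairs that satisfy this last inequality. Its marginals are at most $P$ (by stationarity) and $\mathrm{suf}_g$, so it is the required carrier. The other case is symmetric. ∎

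## Appendix C: Proof of Proposition 5

*Decoupling.* Divide epoch $g$ into $M:=\lfloor M_g/2\rfloor$ disjoint pairs of consecutive phrases. *Junction $k$* is the text of the $k$th pair, without the run of its second phrase. For a fixed $k$, cut the source into six consecutive strings:

1. everything before the junction;
2. the symbols read in Steps 1–2 of the first phrase;
3. the first $r$ symbols of its run, or all of them if there are fewer;
4. the rest of that run;
5. the symbols read in Steps 1–2 of the second phrase;
6. the rest of the epoch.

Given the run lengths, each cut is a stopping time. The *decoupled law* is the one in which the source restarts independently from $P$ at each cut. By (A1), the true law is within a factor $c_1:=c^5$ of it, in both directions. Since the dictionary is fixed during the epoch, the six parts of the text are independent under the decoupled law, given the length of the junction's run.

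*Marks.* Suppose that this run $V$ has length $r$, and let $a$ be the source symbol read in Step 2 of the first phrase. The *candidate* of the junction is the substring
$$W\,f(a)\,V\,U\quad\text{(front carrier)},\qquad U\,f(a)\,V\,W\quad\text{(back carrier)}.$$
Here $W$ and $U$ are the adjacent $j$ and $i$ letters of the two copied words, when those are long enough. Let $\nu_W,\nu_U\in\{\mathrm{pre}_g,\mathrm{suf}_g\}$ be the measures that govern them.

If the run has length $r$ and $W$ exists, *mark* the junction with probability $e^{-\phi}Q(W)/\nu_W(W)$, using an auxiliary coin. Under the decoupled law,
$$\Pr[\text{marked},\,W=w]=\alpha Q(w),\qquad\alpha:=(1-q)q^re^{-\phi}.\tag{C.1}$$

Let $\kappa_l\ge\kappa_0^l$ denote the law of $l$ outputs of $\kappa$ with input law $P$. For the last assertion of the proposition, require instead a run $Vv$ of length $r+m$. Let $W=vw$, where $w$ consists of the first $j-m$ letters of the second copy. Mark the junction with probability $\kappa_0^mQ_1(v)/\kappa_m(v)$. Then (C.1) holds with $\phi=Cm$, and the rest of the proof is unchanged.

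*Tests.* Fix $x\in\mathcal X^j$. If junction $k$ is marked, $U$ exists and $W\sim x$, give the *test string* $x\,a\,z\,x'$ (front carrier) or $x'\,a\,z\,x$ (back carrier) the weight
$$\frac{P(z)\,\kappa(V\mid z)}{\kappa_r(V)}\cdot\frac{\pi(x',U)}{\nu_U(U)}\ \le\ \kappa_0^{-r}e^JP(z)P(x'),\tag{C.2}$$
for $z\in\mathcal X^r$ and $x'\in\mathcal X^i$. Otherwise all weights are zero. The candidate matches every test string of positive weight.

Let $Z_k(x)\in[0,1]$ be the total weight. Let $Z_k^*(x)$ be the weight of the test strings whose *only* matching position in $\mathcal D_{g+1}$ is that of the candidate.

Suppose that $p(x,Q)\ge e^{-I}$, and put
$$\lambda(x):=M\alpha\,p(x,Q)\,|\pi|\ \ge\ \lambda_0:=M\alpha e^{-I}|\pi|.$$
By (5), $M\alpha\ge\lambda_0\ge e^{\Delta/2}$. Given the past, $Z_k(x)$ has mean at least $\lambda(x)/(c_1M)$, and junction $k$ is marked with probability at most $c_1\alpha$. By the Chernoff bounds for adapted $[0,1]$-valued variables, each of the inequalities
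$$\sum_kZ_k(x)\ge\frac{\lambda(x)}{2c_1},\qquad\#\{\text{marked junctions}\}\le M':=2c_1M\alpha\tag{C.3}$$
fails with probability $e^{-\Omega(\lambda_0)}$.

*Distant competitors.* Define $S_k(x)\le S(x)$ in the same way as $S(x)$, but using only substrings that are disjoint from junction $k$. Under the decoupled law, the set of these substrings is independent of the junction.

By (C.1) and the marginal bound on $\pi$, the expected weight of a given test string is at most
$$\alpha\,p(x,Q)P(z)P(x')=O(1)\,\alpha\,p(x,Q)P(\xi),$$
where $\xi$ is the test string with $x$ removed. Consider the weight of the test strings that are matched by a substring disjoint from the junction. Its expectation on the event $\{S_k(x)\le\theta|\pi|\}$ is therefore $O(\theta)\lambda(x)/M$. This event contains $\{S(x)\le\theta|\pi|\}$.

*Nearby competitors.* Since phrases have length at most $n^2$, every remaining competitor is a shift of the candidate by between $1$ and $3n^2$ positions, in either direction. Fix a shift. Under the decoupled law, condition on the run length, the mark, and everything outside part 3. Averaging the first factor of (C.2) over $V$ gives the pair $(z,V)$ the law $P(z)\kappa(V\mid z)$.

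For a shift to the right, reveal the pairs $(z_l,V_l)$ from last to first. Each $z_l$ must be matched by a letter that lies outside $V$ or has already been revealed. This has conditional probability at most $\beta$. For a shift to the left, reveal the pairs in the opposite order.

The expected weight lost to all these shifts is thus at most $6n^2\beta^s\lambda(x)/M\le\theta\lambda(x)/M$.

Returning to the true law and summing over $k$, we obtain
$$\mathbb E\Big[\mathbb 1\{S(x)\le\theta|\pi|\}\sum_k\big(Z_k(x)-Z_k^*(x)\big)\Big]=O(\theta)\lambda(x),$$
where the discarded event of a long phrase is excluded from the expectation. By (C.3) and Markov's inequality, the probability that $S(x)\le\theta|\pi|$ holds while
$$\sum_kZ_k^*(x)\ge\frac{\lambda_0}{4c_1}\tag{C.4}$$
fails is $O(\theta)$. Now average over $x$ and apply Markov's inequality again. Except with negligible probability, (C.4) holds for all the strings $x$ in assertion (b), outside a set of measure $\sqrt\theta$.

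*The new strain.* Call junction $k$ *successful* if
$$\sum_xP(x)Z_k^*(x)\ge\theta e^{-I}|\pi|.$$
Define $Q'(w)$ as the number of successful junctions with $W=w$, divided by $M'$. By (C.3), this is a sub-probability measure.

The unsuccessful junctions contribute at most $M'\theta e^{-I}|\pi|=2c_1\theta\lambda_0$ to the $P$-average of the sum in (C.4). Outside a set of measure $O(\theta)$, they therefore contribute at most $\lambda_0/(8c_1)$ to that sum. Since $Z_k^*\le1$, every remaining $x$ has at least $\lambda_0/(8c_1)$ successful junctions with $W\sim x$. Hence
$$p(x,Q')\ge\frac{e^{-I}|\pi|}{16c_1^2}\ge e^{-I-\Delta},$$
which proves (b).

By (C.2) and (A1), the source strings of length $t$ whose only match is a given successful candidate have measure
$$\Omega(1)\,\kappa_0^re^{-J}\,\theta e^{-I}|\pi|.$$
These sets are disjoint for different junctions. On such a set, the match ends at length exactly $t$ with conditional measure at least $1-\beta$. The copied word is then the candidate, which has $W$ at the required end.

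The relevant one of $\mathrm{pre}_{g+1}(w)$ and $\mathrm{suf}_{g+1}(w)$ is thus at least
$$\Omega(1)\,M'Q'(w)\,\kappa_0^re^{-I-J}\theta|\pi|\ \ge\ e^{n-\phi-I-J-Cr-\Delta}\,Q'(w).$$
This proves (a). ∎

## Appendix D: Proof of Proposition 6

Put
$$\gamma:=\frac{\eta R^*}{C+R^*},\qquad K_0:=\frac{(C+2)\mu}\gamma,\qquad K:=\left\lceil\frac{2K_0}\delta\right\rceil,\qquad\eta':=\frac\eta{6K+5},$$
and let $\sigma:=\lfloor\eta n/(C+R^*)\rfloor\le\epsilon n/3$. For $k\in[K]$, let $\mathcal U_k\subset\mathcal X^j$ be the set whose measure is $u_{h+2k}(j,\eta)$. We show that a typical string to which the initial strain applies lies in fewer than $K_0$ of these sets.

*Standard carriers.* In each epoch of the plateau, $P[T\ge L]\ge\vartheta$ by monotonicity. By (3), some $t\in[L,An]$ has $P[T=t]\ge\vartheta/(3An)$.

Let $0\le i\le L$. Split off $t-i$ symbols at either end, remove the exceptional set of (4) for that part, and apply Lemma 4. This gives front and back carriers of length $i$ with
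$$J=n-(L-i)R^*+2\Delta,\qquad|\pi|\ge\theta\vartheta.\tag{D.1}$$

*The initial strain.* In epoch $h$, take $Q(vw)=Q_m(v)\,\mathrm{pre}_h(w)$ with $|w|=j-m$, where $Q_m$ is provided by Lemma 3(ii) with accuracy $\eta'$. Set $\phi=Cm$ and $I=jR^*+2\eta'n$. By stationarity, the set $\mathcal F:=\{x\colon p(x,Q)\ge e^{-I}\}$ satisfies
$$P[\mathcal F]\ge1-u_h(j-m,\eta')-o(1).\tag{D.2}$$

We apply Proposition 5 a total of $2K+1$ times. The first application moves the strain to the back in epoch $h+1$. Then *cycle* $k\in[K]$ moves it to the front in epoch $h+2k$, and to the back in epoch $h+2k+1$. Each move increases $I$ by $\Delta$, so $I=jR^*+2\eta'n+o(n)$ throughout. A move *keeps* $x$ if $S(x)\le\theta|\pi|$.

*Neutral moves.* In either direction, we may use a standard carrier with $i=L-j-1$ and $r=s$, so that $t=L+s$. By (D.1), this increases $\phi+I$ by at most
$$I-jR^*+o(n)\le3\eta'n.$$
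By (6) and (A1), $\sum_xP(x)S(x)\le c\theta^6\vartheta$. Hence the move keeps all $x$ outside a set of negligible measure.

*Gaining moves.* In cycle $k$, consider the event
$$E_k:=\{X^j\in\mathcal U_k,\ T_{h+2k}\ge L-\sigma\}.$$

**Case 1: $P[E_k]\le\theta^3\vartheta$.** Competition is weak on $\mathcal U_k$, so a shorter carrier suffices. For the move to the front, use a standard carrier with $r=s$ and $i=L-\sigma-j-1-s\ge0$, so that $t=L-\sigma$. Then
$$\sum_{x\in\mathcal U_k}P(x)S(x)\le c\theta^3\vartheta,\qquad\theta|\pi|\ge\theta^2\vartheta.$$
The move therefore keeps all of $\mathcal U_k$ except a set of negligible measure. By (D.1), it increases $\phi+I$ by at most
$$I-jR^*-\sigma R^*+o(n)\le3\eta'n-\gamma n.$$

**Case 2: $P[E_k]>\theta^3\vartheta$.** Many long matches have an expensive beginning, so their remainder is cheap. Intersect $E_k$ with $\{T_{h+2k}=t'\}$, for the value $t'\in[L-\sigma,An]$ that gives the largest measure. Apply Lemma 4 with the split after $j$ symbols and $H=jR^*+\eta n$. It gives a back carrier in epoch $h+2k$ with
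$$i=t'-j,\qquad J=n-jR^*-\eta n+\Delta,\qquad|\pi|\ge\theta^4\vartheta.$$

Use it for the move to the back, with $r=\sigma+s$. Then $t\ge L+s$ and $\theta|\pi|\ge\theta^5\vartheta$. By (6), the move keeps all $x$ outside a set of negligible measure. It increases $\phi+I$ by at most
$$I-jR^*-\eta n+C\sigma+o(n)\le3\eta'n-\gamma n.$$

*Lineages.* For every $\mathcal I\subset[K]$, construct a separate sequence of strains. In each cycle $k\in\mathcal I$ it uses the gaining move of the case that occurs. All its other moves are neutral.

The case is known only once $\mathcal D_{h+2k}$ is known. We therefore apply Proposition 5 to both possible moves to the front, and retain the appropriate output. The inputs of every application then depend only on its past. The second condition of (6) is used only afterwards, to identify the strings that are kept. The number of applications is independent of $n$, so the total failure probability is negligible.

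Throughout every lineage,
$$\phi+I\le jR^*+Cm+(6K+5)\eta'n\le jR^*+(C+1)\mu n,$$
and $Cr\le\mu n+o(n)$. By (7), $jR^*\le n-(C+3)\mu n+o(n)$. Also $t=O(n)$. Thus (5) holds at every move.

Now suppose that $|\mathcal I|\ge K_0$. At the end of the lineage,
$$\phi+I\le jR^*+(C+1)\mu n-K_0\gamma n=jR^*-\mu n.$$
Every $x\in\mathcal F\cap\bigcap_{k\in\mathcal I}\mathcal U_k$, outside a set of negligible measure, has been kept at all moves and satisfies
$$p(x,\mathrm{suf}_{h+2K+1})\ge e^{-\phi-I}\ge e^{-jR^*+\mu n}.$$
By (4), this intersection must have negligible measure.

Hence, apart from a negligible set, every string of $\mathcal F$ lies in fewer than $K_0$ of the sets $\mathcal U_k$. Averaging over $k$ gives some $k$ with
$$P[\mathcal F\cap\mathcal U_k]\le\frac{K_0}K+o(1)\le\frac\delta2+o(1).$$
Together with (D.2), this proves the proposition. ∎

## Appendix E: Proof of Theorem 7

A phrase consists of a copied word $u$, a verbatim letter $a$ and a run. Since the source is IID, the run is independent of everything before it. We may thus draw in advance an IID list of runs for every pair $(u,a)$, and use its entries in order. This is the reward-stack device of bandit analysis [22].

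Call a word *selectable* if, in some epoch, it is a longest match in the dictionary for some source sequence. Let $y$ be selectable and nonempty, and consider the first phrase that begins with $y$. Its copied word $u$ is selectable and is a proper prefix of $y$. Therefore $y=uav$, where the run of that phrase begins with $v$.

Take an epoch and a source sequence for which $y$ is a longest match. Let $z$ consist of the $|v|+1$ symbols of this sequence that follow the position of $a$. The word $uaz$ is not in the dictionary, since it would be a longer match. Consequently, in the list of $(u,a)$, a run beginning with $v$ precedes every run beginning with $z$.

Let $b(v)$ be the number of bit letters in $v$. A run begins with $v$ with probability at most $\tau^{b(v)}$. As $\tau\le1/2$, it begins with a given $z$ with probability at least $(q/(4K))^{|v|+1}$. The probability that the first event occurs earlier in the list than the second is at most the ratio of these two bounds. Summing over $z$ gives
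$$(8K^2/q)^{|v|+1}\,\tau^{b(v)}.$$

Repeating the argument for $u$ decomposes $y$ into segments that use distinct, and hence independent, lists. There are at most $(4K)^L$ words of length $L$, and at most $2^L$ decompositions of each. The probability that some selectable word of length $L$ has at least $\delta L$ bit letters is therefore at most
$$\big(64K^3\tau^\delta/q\big)^L.$$
This is summable, so almost surely there are only finitely many such words.

Every other selectable word of length $L$ matches a source string with probability at most $e^{-LR'}$, where $R':=\log2+(1-\delta)\log K$. When the $N$th phrase is formed, the dictionary has fewer than $N$ words of each length. The conditional probability of copying one of these words with length at least $\log N/R'+l$ is thus at most $2e^{-lR'}$.

By the strong law for martingales, the first $N$ phrases, including their runs, almost surely cover at most $N\log N/R'+O(N)$ symbols. Since $M_g\le N_g+1$, their pointers cost at least $N\log N-O(N)$. Taking the ratio proves the theorem. ∎

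## References

[1] N. Weinberger and R. Zamir, "Exploration-exploitation tradeoff in universal lossy compression," arXiv:2506.20261, 2025.

[2] J. Ziv and A. Lempel, "A universal algorithm for sequential data compression," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[3] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[4] R. Zamir and K. Rose, "Towards lossy Lempel-Ziv: Natural type selection," in *Proc. Information Theory Workshop*, 1996.

[5] R. Zamir and K. Rose, "Natural type selection in adaptive lossy compression," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[6] R. Zamir and K. Rose, "Alternate learning and compression approaching R(D)," arXiv:2411.03054, 2024.

[7] A. Elshafiy and K. Rose, "Asymptotically optimal stochastic lossy coding of Markov sources," arXiv:2211.04535, 2022.

[8] Y. Steinberg and M. Gutman, "An algorithm for source coding subject to a fidelity criterion, based on string matching," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

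[9] T. Łuczak and W. Szpankowski, "A suboptimal lossy data compression based on approximate pattern matching," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[10] E.-H. Yang and J. C. Kieffer, "On the performance of data compression algorithms based upon string matching," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[11] A. Dembo and I. Kontoyiannis, "Source coding, large deviations, and approximate pattern matching," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] I. Kontoyiannis, "An implementable lossy version of the Lempel–Ziv algorithm, Part I: Optimality for memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[13] H. Morita and K. Kobayashi, "An extension of LZW coding algorithm to source coding subject to a fidelity criterion," in *Proc. 4th Joint Swedish–Soviet Workshop on Information Theory*, 1989.

[14] N. Santhanam and D. Modha, "Optimal Lempel-Ziv based lossy compression for memoryless data: How to make the right mistakes," arXiv:1210.4700, 2012.

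[15] Z. Zhang and V. K. Wei, "An on-line universal lossy data compression algorithm via continuous codebook refinement, Part I: Basic results," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[16] I. Sadeh, "Universal data compression algorithm based on approximate string matching," *Probab. Eng. Inf. Sci.*, vol. 10, 1996.

[17] E.-H. Yang and J. C. Kieffer, "Simple universal lossy data compression schemes derived from the Lempel–Ziv algorithm," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[18] N. Merhav, "A universal random coding ensemble for sample-wise lossy compression," arXiv:2212.12208, 2022.

[19] J. C. Kieffer, "Sample converses in source coding theory," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[20] D. S. Ornstein and P. C. Shields, "Universal almost sure data compression," *Ann. Probab.*, vol. 18, 1990.

[21] J. H. Holland, *Adaptation in Natural and Artificial Systems*. University of Michigan Press, 1975.

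[22] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
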